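# A Critical Decay Factor for Multilinear Encodings of the Tree Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed trees approximate the Collins–Duffy tree kernel with vectors built bottom-up by one bilinear operation. We determine the decay factors $0<\lambda<1$ for which a multilinear recursion, using the same maps at every depth, can have dimension independent of the number $n$ of nodes. We consider trees with at most two children per node and measure error relative to the kernel norms of the two trees. Size-independent dimension is possible at every accuracy if and only if $\lambda\le\lambda_c$. Here $\lambda_c=1/2$ if the decay is applied per edge, and $\lambda_c=1/4$ if it is applied per production.

For $\lambda_c<\lambda<1$, we construct at most $n^2$ trees on which every such recursion, even one trained on them, needs dimension $\Omega(n/\log^2n)$ to reach a small constant error on all pairs. A direct random projection needs only $O(\log n)$.

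The upper bounds use shuffled circular convolution with complex symbol vectors and random phases. We prove that this operation preserves dot products between arbitrary weighted sums of expressions with at most $n$ symbols. Dimension $O(n^2\varepsilon^{-2}\log^2(1/\theta))$ suffices for error $\varepsilon$ and failure probability $\theta$, although all nodes share the same two matrices.

## 1. Introduction

A tree has exponentially many fragments, and the tree kernel (Collins & Duffy, 2001) lets a learning machine use all of them. A decay factor $\lambda$ sets how much the large fragments count. The price is a quadratic computation for each pair of trees.

*How to avoid this price* has been studied along three lines. The first selects fragments or node types (Rieck et al., 2010; Pighin & Moschitti, 2010). The second approximates the Gram matrix of a given sample (Williams & Seeger, 2000). The third maps each tree to a small vector by a recursion on its nodes. This is the *distributed tree* of Zanzotto and Dell'Arciprete (2012), which their manuscript on distributed convolution kernels (n.d.; hereafter ZD) extends to other structures.

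The third line encodes a tree in time $O(nd\log d)$, so its value depends on the dimension $d$. ZD give a size-independent guarantee when each fragment has an independent random vector (their Lemma 2). For the vectors that the recursion computes, their Theorem 1 assumes a near-orthogonality that they test experimentally, and its bounds grow with the number of fragments. They report good approximations for $\lambda\le0.4$. In their 2012 experiments on entailment data, the correlation with the exact kernel falls from $0.961$ at $\lambda=0.4$ to $0.350$ at $\lambda=0.6$. This leaves open whether a better composition function could remove the restriction on $\lambda$.

We show that no multilinear composition function can do so in the worst case. For $0<\lambda<1$ and trees with at most two children per node, there are two regimes.

- **For $\lambda\le\lambda_c$, the dimension need not depend on $n$.** A truncated distributed tree with random phases achieves this.
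- **For $\lambda>\lambda_c$, it must depend on $n$.** At a small constant error, every multilinear encoder needs dimension $\Omega(n/\log^2n)$ if its failure probability is at most $1/n$. It needs $\Omega(\log n)$ even at failure probability $1/10$. A dimension quadratic in $n$ suffices, up to the factor $\log^2(1/\theta)$.

The lower bound concerns the tree kernel itself, at a fixed $\lambda$ and over six labels. Its cause is that an encoder summarizes a subtree before knowing the depth at which it will be attached. We build subtrees that carry a periodic signal, so that changing the depth shifts the signal. A linear summary then needs a dimension proportional to the number of frequencies.

Section 2 defines the model and proves the lower bounds. Section 3 analyzes the composition function with phases. Section 4 assembles the main theorem, and Section 5 compares it with earlier work.

## 2. The Method: Shifting Periodic Signals along a Tree

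We first fix the kernel and the class of encoders (Section 2.1). We then construct the hard trees (Section 2.2) and derive the bounds on the dimension (Section 2.3). Unless called absolute, constants may depend on $\lambda$.

### 2.1 Preliminaries

#### 2.1.1 Tree Kernels

Trees are finite, ordered and labeled, and each node has at most two children. The alphabet is countable and has at least six labels. The *production* at an inner node consists of its label and the ordered labels of its children. A *fragment* is a connected part of a tree made of one or more whole productions.

A production with $i$ children has weight $\lambda_i$, and the weight of a fragment is the product of the weights of its productions. We treat two conventions together.

| Weighting | $(\lambda_1,\lambda_2)$ | $\lambda_c$ |
|---|---|---|
| per edge | $(\lambda,\lambda^2)$ | $1/2$ |
| per production | $(\lambda,\lambda)$ | $1/4$ |

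The first is the weighting stated in Section 3.1 of ZD. The second is the one that their recursion computes, up to a global factor. In both cases, $\lambda>\lambda_c$ means $\lambda_2>1/4$.

**Definition 1** *For nodes $u,v$, let $\Delta(u,v)=0$ if either is a leaf or their productions differ. Otherwise, if they have $i$ children, let*
$$\Delta(u,v)=\lambda_i\prod_{j\le i}\bigl(1+\Delta(u_j,v_j)\bigr).$$
*The tree kernel is $K(t,t')=\sum_{u\in t,\,v\in t'}\Delta(u,v)$.*

Thus $\Delta(u,v)$ is the total weight of the fragments rooted at both $u$ and $v$. In particular, $\Delta(u,v)\le\Delta(u,u)$. Moreover, $K(t,t')=\langle\mathbf t,\mathbf t'\rangle$, where the coordinate of $\mathbf t$ at a fragment is its number of occurrences times the square root of its weight.

#### 2.1.2 Multilinear Encoders

**Definition 2** *A multilinear encoder of dimension $d$ assigns a vector of $\mathbb R^d$ to each leaf label. To each production with $i$ children it assigns a map $(\mathbb R^d)^i\to\mathbb R^d$ that is affine in each argument. Bottom-up evaluation gives the state $V(t)$. The output $D(t)$ is a fixed affine image of $V(t)$ in a Euclidean space.*

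A distributed tree is such an encoder for any choice of bilinear operation and symbol vectors. Its state holds the sum of the fragments at the root and the sum of all fragments. Recursive tensor networks without nonlinearities are also covered. We place no bound on the size or precision of the parameters.

**Definition 3** *An encoder is $\varepsilon$-accurate on the pair $(t,t')$ if*
$$|\langle D(t),D(t')\rangle-K(t,t')|\le\varepsilon\sqrt{K(t,t)K(t',t')}.$$
*Let $d_\lambda(n,\varepsilon,\theta)$ be the least dimension of a random multilinear encoder that is $\varepsilon$-accurate with probability at least $1-\theta$ on each pair of trees with at most $n$ nodes. The two trees may coincide.*

### 2.2 From Periodic Words to Trees

Throughout the rest of Section 2, $\lambda_c<\lambda<1$. Write $q(t,t')$ for $1+\Delta$ at the two roots, and $q(t)=q(t,t)$.

#### 2.2.1 Blocks that Neither Amplify nor Attenuate

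We use two kinds of small trees. The first is the complete binary tree $\beta_i$ of height $i$ with a single label. It satisfies
$$q(\beta_{i+1})=1+\lambda_2q(\beta_i)^2\ge2\sqrt{\lambda_2}\,q(\beta_i).$$
Since $\lambda_2>1/4$, this sequence increases without bound. Also, $\lambda_2q(\beta_i)$ is at least squared at each level. Hence $q(\beta_i)\ge2^{c2^i}$ for large $i$.

The second is the chain $c_j^b$, made of $j\ge1$ nodes labeled $\mathtt U$ above a leaf labeled $b\in\{0,1\}$. Put $r_j=-\log(1-\lambda^{j+1})$ and $h_j=r_{j-1}-r_j$. Summing geometric series gives
$$q(c_j^b)=\frac{e^{-r_j}}{1-\lambda},\qquad q(c_j^0,c_j^1)=e^{-h_j}q(c_j^0).$$
Both $r_j$ and $h_j$ are $\Theta(\lambda^j)$.

A *context* is a tree with a hole $\square$, to be filled by a tree with root label $\mathtt S$.

**Lemma 1** *There is $c_1\in(0,1]$ with the following property. For every large $L$ there are contexts $B_0,B_1$ with root label $\mathtt S$ and $O(\log^2L)$ nodes, and numbers*
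$$1\le A\le L^{O(1)},\qquad 1\le\mu\le e^{1/L},\qquad c_1/L\le h\le1/L,$$
*such that, for all trees $y,y'$ with root label $\mathtt S$,*
$$q(B_b[y],B_{b'}[y'])=A+\mu\,e^{-h|b-b'|}\,q(y,y').$$

**Proof:** A *step* is a context $\mathtt S(\square)$, with slope $\lambda$, or $\mathtt S(g,\square)$, with slope $\lambda_2q(g)$. Applying the same step to $y$ and $y'$ changes $q$ into $1+\text{slope}\cdot q$.

Let $j$ be the least index with $h_j\le1/L$, and set $h=h_j$. Then $j=O(\log L)$ and $h\ge c_1/L$. The lowest step of $B_b$ is $\mathtt S(c_j^b,\square)$. Above it we place a stack of steps common to both blocks. The identity then holds with $A\ge1$ and with $\mu$ equal to the product of all slopes. It remains to tune this product.

The stack contains $M$ steps $\mathtt S(c^0_{j_i},\square)$. The logarithms of their slopes are $\log(\lambda_2/(1-\lambda))-r_{j_i}$. Omit the terms $r_{j_i}$ for now, so that the total logarithm is $O(M)$ in absolute value. The step $\mathtt S(\square)$ has slope below $1$. A step carrying a fixed, large enough complete binary tree labeled $\mathtt U$ has slope above $1$. Adding $O(M)$ steps of these two kinds brings the total to a value $R_0\in[1,C]$, with $C$ independent of $M$.

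For $i=1,\dots,M$, let $j_i\ge1$ be the least index with $r_{j_i}\le R_{i-1}/2$, and set $R_i=R_{i-1}-r_{j_i}$. Since $r_j=\Theta(\lambda^j)$ and $R_{i-1}\le C$, we have $r_{j_i}\ge cR_{i-1}$. Therefore
$$2^{-i}\le R_i\le C(1-c)^i .$$
Some $M=O(\log L)$ gives $\log\mu=R_M\in[0,1/L]$, and every $j_i$ is $O(\log L)$. Each block consists of $O(\log L)$ steps of bounded slope and of size $O(\log L)$. This gives the bounds on its size and on $A$. □

#### 2.2.2 The Data Set

For a binary word $w=w_1\dots w_m$, let $y(w)=B_{w_1}[\cdots B_{w_m}[\mathtt S]\cdots]$. Suppose that the shorter of two words $w,w'$ has length $m$. Let $H_\ell$ be the Hamming distance between their prefixes of length $\ell$. Iterating Lemma 1 gives
$$q(y(w),y(w'))=A\sum_{\ell=0}^{m-1}\mu^\ell e^{-hH_\ell}+\mu^me^{-hH_m}.\tag{1}$$

Set $\gamma=c_1/6$ and fix an integer $T\ge1200/\gamma$. Let $N$ be a large prime and $L=TN$. For $1\le k<N$, let $w^k$ be the word of length $L$ whose $i$-th letter is $1$ exactly when $ki\bmod N\in\{1,\dots,(N-1)/2\}$. The data set consists of the trees
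$$t_{k,a}=\mathtt R\bigl(\beta,\;y(0^aw^k)\bigr),\qquad 1\le k<N,\quad0\le a<N .$$
Here $\beta$ is a complete binary tree labeled $\mathtt H$, common to all of them. It makes the fragments at the root dominate the kernel.

Let $\rho(x)\in[0,1]$ be twice the distance from $x/N$ to the nearest integer.

**Lemma 2** *For large $N$, one can choose $\beta$ so that each $t_{k,a}$ has $O(N\log^2N)$ nodes and the following holds. There are $Z>0$ and a function $\Psi$ with $\Psi'\le-\gamma$ on $[0,1]$ such that, for all $k$ and $a$,*
$$1\le\frac{K(t_{k,a},t_{k,a})}Z\le4,\qquad\left|\frac{K(t_{k,a},t_{k,0})}Z-\Psi(\rho(ka))\right|\le\frac\gamma{100}.$$

**Proof:** The labels $\mathtt R$ and $\mathtt H$ do not occur in the trees $y(w)$. Hence, for $t=\mathtt R(\beta,y)$ and $t'=\mathtt R(\beta,y')$ in the data set,
$$K(t,t')=\lambda_2q(\beta)q(y,y')+K(\beta,\beta)+K(y,y').$$

By (1), $\Delta(u,u)=O(AL)$ at the top of each block. Every other node labeled $\mathtt S$ lies $O(\log L)$ steps of bounded slope above such a top or above the final leaf. On the hanging trees, $\Delta(u,u)=O(1)$. Thus $K(y,y')\le L^{O(1)}$.

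Choose $\beta$ with $O(\log L)$ nodes and with $q(\beta)$ above this bound. Then $K(\beta,\beta)=O(q(\beta)\log^2L)$. With $Z=\lambda_2q(\beta)AL$, we obtain
$$\frac{K(t,t')}Z=\frac1L\sum_{\ell<m}\mu^\ell e^{-hH_\ell}+o(1),$$
where the last term is nonnegative and uniform over the data set. Since $L\le m\le1.1L$, the first claim follows.

For the pair $(t_{k,a},t_{k,0})$ we have $m=L$. On $N$ consecutive positions $i>a$, the product $ki$ runs through $\mathbb Z_N$. The mismatches there correspond to the symmetric difference between an arc of $(N-1)/2$ residues and its translate by $ka$. There are $N\rho(ka)$ of them. Hence $|H_\ell-\ell\rho(ka)|\le2N$. Define
$$\Psi(x)=\frac1L\sum_{\ell<L}\mu^\ell e^{-h\ell x}.$$
Replacing $H_\ell$ by $\ell\rho(ka)$ costs at most $2eNh\le2e/T\le\gamma/200$, which proves the second claim. Finally, $-\Psi'(x)\ge h(L-1)/(2e)\ge\gamma$ on $[0,1]$. □

### 2.3 From Frequencies to Dimensions

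The tree $t_{k,a}$ is the subtree $y(w^k)$ placed in a context that depends only on $a$. An encoder acts affinely along the path from the hole to the root. Consequently, there are matrices $M_a$ with
$$D(t_{k,a})/\sqrt Z=M_av_k,\qquad v_k=\bigl(V(y(w^k)),1\bigr)\in\mathbb R^{d+1}.\tag{2}$$
This is the only property of the encoder that we use.

Set $\varepsilon_0=\gamma/400$. By Lemma 2, $\varepsilon_0$-accuracy on $(t_{k,a},t_{k,a})$ and on $(t_{k,a},t_{k,0})$ gives, respectively,
$$\|M_av_k\|^2\le5,\qquad\bigl|\langle M_av_k,M_0v_k\rangle-\Psi(\rho(ka))\bigr|\le\gamma/50.\tag{3}$$
Call the frequency $k$ *good* if the encoder is $\varepsilon_0$-accurate on both pairs for every $a$.

**Lemma 3** *An encoder of dimension $d$ has at most $1000\gamma^{-2}(d+1)$ good frequencies in $\{1,\dots,(N-1)/2\}$.*

**Proof:** In this range of $k$, the functions
$$f_k(a)=\sqrt2\cos(2\pi ka/N)=\sqrt2\cos(\pi\rho(ka))$$
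have mean zero and are orthonormal for uniform $a$. Write $\psi_k(a)=\Psi(\rho(ka))$. Both $f_k$ and $\psi_k$ decrease with $\rho(ka)$, the first at rate at most $\sqrt2\pi$ and the second at rate at least $\gamma$. For independent $a,a'$, we get
$$\mathbb E_a f_k\psi_k=\tfrac12\,\mathbb E\,(f_k(a)-f_k(a'))(\psi_k(a)-\psi_k(a'))\ge\frac{\gamma}{2\sqrt2\pi}\,\mathbb E\,(f_k(a)-f_k(a'))^2=\frac\gamma{\sqrt2\pi}.$$
Let $u_k=\mathbb E_a f_k(a)M_av_k$. If $k$ is good, (3) gives $\langle u_k,M_0v_k\rangle\ge\gamma/5$, and therefore $\|u_k\|^2\ge\gamma^2/125$.

Let $g$ be a standard Gaussian vector in the output space. The functions $\varphi_k(a)=\langle g,M_av_k\rangle$ lie in a common space of dimension at most $d+1$. Let $P_g$ be the orthogonal projection onto it. Then
$$|\langle g,u_k\rangle|=|\mathbb E_af_k\varphi_k|\le\|P_gf_k\|\,\|\varphi_k\|.$$
For good $k$, we have $\mathbb E_g\|\varphi_k\|^2\le5$. Averaging over $g$ and applying the Cauchy–Schwarz inequality yields
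$$\tfrac2\pi\|u_k\|^2\le5\,\mathbb E_g\|P_gf_k\|^2 .$$
Each good $k$ thus has $\mathbb E_g\|P_gf_k\|^2\ge\gamma^2/1000$. By orthonormality, $\sum_k\|P_gf_k\|^2\le\operatorname{tr}P_g\le d+1$. □

An encoder that fails on a constant fraction of the pairs may have no good frequency, and its failures may be arbitrarily large. A second argument covers this case.

**Lemma 4** *If a random encoder is $\varepsilon_0$-accurate with probability at least $9/10$ on each pair of the data set, then $d=\Omega(\log N)$.*

**Proof:** Let $J=\lfloor\log_8N\rfloor-1$. For $s\in\{0,1\}^J$, indexed from $0$, put
$$k(s)=1+\Bigl\lfloor\frac N2\sum_{i<J}s_i8^{-i}\Bigr\rfloor .$$
For $j<J$, the number $8^jk(s)/N$ is within $1/14+1/64<1/8$ of $s_j/2$ modulo $1$. Hence $\Psi(\rho(8^jk(s)))-\Psi(1/2)$ has sign $(-1)^{s_j}$ and absolute value at least $\gamma/4$.

Let $G$ be an independent Gaussian matrix with $p$ rows and entries of variance $1/p$. Then $\langle Gx,Gy\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/p$. Fix a constant $p$ so that, for squared norms at most $5$, the deviation exceeds $\gamma/5$ with probability at most $0.01$. Accuracy on three pairs, together with (3), shows that
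$$X_{s,j}=\langle GM_{8^j}v_{k(s)},\,GM_0v_{k(s)}\rangle-\Psi(1/2)$$
has sign $(-1)^{s_j}$ with probability at least $0.69$.

Fix an outcome with at most $31\%$ wrong signs. At least a fifth of the rows of $X$ have at most $0.4J$ wrong signs. A Hamming ball of radius $0.4J$ has at most $2^Je^{-0.02J}$ points. So the rows determine at least $e^{0.02J}/5$ distinct sets $\{j:X_{s,j}>0\}$.

The rows lie in a space of dimension at most $r=p(d+1)+1$. These sets therefore have VC dimension at most $r$. If $r\le J$, Sauer's (1972) lemma bounds their number by $(eJ/r)^r$. Hence $r=\Omega(J)$. □

ZD measure error against $K(t,t)+K(t',t')+K(t,t')$. On our data set this lies between $Z$ and $12Z$, so both lemmas also hold for their measure, with a smaller $\varepsilon_0$.

## 3. Reformulating Distributed Trees with Random Phases

We now turn to upper bounds. Section 3.1 modifies the shuffled circular convolution. Section 3.2 shows that the new operation preserves dot products, and Section 3.3 applies it to the tree kernel.

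### 3.1 The Composition Function

An *expression* is an ordered tree whose inner nodes have two children and whose leaves carry symbols. Symbols may repeat, and they are counted with multiplicity.

**Definition 4** *Index coordinates by $\mathbb Z_d$. Draw independently two uniform permutations $\pi_1,\pi_2$ of $\mathbb Z_d$, and $2d$ phases $\zeta_s(i)$ uniform on the unit circle. For each symbol $\alpha$, draw a vector $\upsilon(\alpha)$ of independent circular complex Gaussians of variance $1/d$. With $\Phi_s\mathbf e_i=\zeta_s(i)\mathbf e_{\pi_s(i)}$ and $*$ denoting circular convolution, set*
$$\mathbf u\odot\mathbf v=\Phi_1\mathbf u*\Phi_2\mathbf v .$$
*The map $\Upsilon$ evaluates an expression with $\upsilon$ and $\odot$. It extends linearly to finite sums of expressions.*

With real vectors and without phases, this is the operation of ZD. It still costs $O(d\log d)$. On basis vectors,
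$$\mathbf e_i\odot\mathbf e_j=\zeta_1(i)\zeta_2(j)\,\mathbf e_{\pi_1(i)+\pi_2(j)}.\tag{4}$$
We identify $\mathbb C^d$ with $\mathbb R^{2d}$, whose dot product is $\operatorname{Re}\langle\cdot,\cdot\rangle$.

### 3.2 Preserving Dot Products with Shared Randomness

The usual analysis of a recursive sketch exposes one independent map at a time. Here all nodes share their map, so we instead express moments as counts of forests.

#### 3.2.1 Moments as Rearrangements

Fix an ordered forest $F=(E_1,\dots,E_k)$ of expressions, with $m$ nodes in total. Let $I$ be its set of inner nodes, and let $l(v),r(v)$ be the children of $v\in I$. Give the leaves independent uniform *values* $z_v\in\mathbb Z_d$. For $v\in I$, put
$$a_v=\pi_1(z_{l(v)}),\qquad b_v=\pi_2(z_{r(v)}),\qquad z_v=a_v+b_v.\tag{5}$$

A *rearrangement* of $F$ is an ordered forest of $k$ expressions that uses each leaf of $F$ once. The leaves are treated as distinguishable and keep their symbols and values. Inner values are computed by rule (5).

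A rearrangement *matches* $F$ if corresponding roots have equal values, the left children have the same multiset of values as in $F$, and so do the right children. It *fixes* $j$ if its $j$-th tree is $E_j$, with the same leaves in the same positions. Let $X_F$ count the matching rearrangements that fix no $j$.

**Lemma 5** *For a real, finitely supported $\mathbf x$ and even $k$,*
$$\mathbb E\bigl(\|\Upsilon\mathbf x\|^2-\|\mathbf x\|^2\bigr)^k\le\|\mathbf x\|^{2k}\max_F\mathbb EX_F,$$
*where $F$ ranges over the $k$-tuples in the support of $\mathbf x$.*

**Proof:** The left side is the quadratic form at $\mathbf x^{\otimes k}$ of the Hermitian matrix
$$\Gamma(F,F')=\mathbb E\prod_{j=1}^k\bigl(\langle\Upsilon E_j,\Upsilon E'_j\rangle-\delta(E_j,E'_j)\bigr).$$
Expand $\prod_j\langle\Upsilon E_j,\Upsilon E_j'\rangle$ by (4). The dot products force equal root values. The average over the phases is $1$ when the two multiset conditions hold and $0$ otherwise. By Wick's formula, the Gaussian average counts the bijections between the two sets of leaves that preserve symbols and values, with a factor $1/d$ per leaf of $F$.

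The expectation of this product is therefore a sum over symbol-preserving bijections. Each term is the probability that the corresponding rearrangement matches $F$.

Deleting a fixed tree from both forests does not affect matching. So replacing the factors indexed by a set $S$ with $\delta(E_j,E'_j)$ keeps exactly the terms that fix every $j\in S$. By inclusion–exclusion, $\Gamma(F,F')$ is the sum of the terms that fix no $j$. Thus $\Gamma$ is nonnegative and symmetric, and its row $F$ sums to at most $\mathbb EX_F$. Its operator norm is at most its largest row sum. □

We next encode rearrangements by permutations. A permutation $\sigma$ of $I$ is *admissible* if:

1. the lists $(a_{\sigma(v)}+b_v)_{v\in I}$ and $(z_v)_{v\in I}$ agree as multisets;
2. every $E_j$ contains a node moved by $\sigma$, or a node whose value occurs at least twice in $F$.

Let $m_c$, $l_c$ and $r_c$ count the nodes, the left children and the right children of value $c$. Put $W=\prod_c m_c!/(l_c!\,r_c!)$.

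**Lemma 6** *$X_F\le Y$, where $Y$ is $W$ times the number of admissible permutations.*

**Proof:** Take a rearrangement $F'$ counted by $X_F$. There are $\prod_cl_c!\,r_c!$ value-preserving bijections $\phi$ from its nodes to those of $F$ that preserve left children, right children and each root.

Given $\phi$, name the nodes of $F'$ after those of $F$. Leaves keep their names, and the parent of $\phi^{-1}(r(v))$ is named $v$. The left child of this parent is $\phi^{-1}(l(\sigma(v)))$ for a permutation $\sigma$ of $I$. Now $\phi$ is a permutation of the nodes of $F$, and $(\sigma,\phi)$ determines $F'$ together with the chosen bijection.

In $F'$, the node named $v$ has value $z_v$ if it is a leaf and $a_{\sigma(v)}+b_v$ otherwise. This value equals $z_{\phi(v)}$. Condition 1 follows, and each $\sigma$ is compatible with at most $\prod_cm_c!$ permutations $\phi$.

If $E_j$ violated condition 2, then $\phi$ and $\sigma$ would both be the identity on $E_j$, and $F'$ would fix $j$. So $\sigma$ is admissible. Counting the pairs $(F',\phi)$ proves the lemma. □

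#### 3.2.2 Counting Coincidences

The quantity $Y$ depends only on the record of all $z_v,a_v,b_v$, which involves at most $m$ evaluations of $\pi_1,\pi_2$. Suppose $m^2\le d/2$. The probability of a record is then at most $(1-m/d)^{-m}\le2$ times its probability when $\pi_1,\pi_2$ are independent uniform *functions*. At the cost of a factor $2$ in $\mathbb EY$, we use functions in the next two lemmas.

Reveal the values $z_v$ in reverse breadth-first order, keeping $a_v,b_v$ hidden. Children precede their parents. If an inner node $v'$ precedes an inner node $v$, then the children of $v'$ precede those of $v$.

Consider the bipartite multigraph on two copies of $\mathbb Z_d$ in which each $v\in I$ is an edge from $z_{l(v)}$ to $z_{r(v)}$. Given the values revealed so far, $(\pi_1,\pi_2)$ is uniform among the solutions of the equations (5) for the revealed edges. Equivalently:

> $(\ast)$ On each component $\mathcal C$ of the revealed graph, $(\pi_1,\pi_2)$ is a fixed solution plus $(s_{\mathcal C},-s_{\mathcal C})$. The shifts $s_{\mathcal C}\in\mathbb Z_d$ are independent and uniform.

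Call a node *free* if it is a leaf or its edge closes no cycle with earlier edges. By $(\ast)$, a free node has a uniform value given the earlier ones. Call a node *old* if an earlier node has the same value.

Let $f$ count the nodes that are both free and old, and let $\kappa_0$ count the old roots. Let $\chi$ be $|I|$ minus the number of components that contain an edge in the final graph.

**Lemma 7** *With $\xi=m^2/d$, the following hold:*

*(i) $\mathbb P(f\ge j)\le\xi^j/j!$ for every $j$;*

*(ii) $\chi+\kappa_0\le f$;*

*(iii) at most $2f$ of the trees $E_j$ contain a value that occurs twice in $F$;*

*(iv) $W\le162^f\kappa_0!$.*

**Proof:** Given the past, each node is free and old with probability at most $m/d$. A union bound over sets of $j$ nodes gives (i).

Let $\kappa$ count the old nodes and $\nu$ the non-free nodes. Let $\kappa_1$ count the children that repeat the value of an earlier child on the same side. The graph has $2|I|-\kappa_1$ non-isolated vertices, so its cycle rank is $\nu=\kappa_1-\chi$. Now (ii) follows from $\kappa_0+\kappa_1\le\kappa\le f+\nu$.

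Both endpoints of a non-free edge lie on earlier edges, so both children of a non-free node are old. Consider a tree with $o>0$ old nodes, of which $f'$ are free. A topmost old node has no old parent. Hence $2(o-f')\le o-1$, that is, $o+1\le2f'$. If $k'$ trees contain old nodes, summing gives $\kappa+k'\le2f$. The first occurrences of repeated values lie in at most $\kappa$ further trees. This proves (iii).

Let $o_c=m_c-l_c-r_c$ count the roots of value $c$. The trinomial coefficient $m_c!/(l_c!r_c!o_c!)$ equals $1$ when $m_c\le1$ and is always at most $3^{m_c}$. The product of these coefficients is at most $3^{2\kappa}\le81^f$. Finally, $o_c!\le2^{o_c-1}(o_c-1)!$ for $o_c\ge1$, so $\prod_co_c!\le2^{\kappa_0}\kappa_0!$. This proves (iv). □

For a permutation $\sigma$ of $I$, form an auxiliary graph whose vertices are the components containing edges. For each $v\in I$, it joins the component of $v$ to that of $\sigma(v)$. The *rank* of $\sigma$ is the number of edges in a spanning forest of this graph.

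**Lemma 8** *Given all values $z_v$, the expected number of admissible permutations of rank $r$ is at most $\chi!\,219^{\chi+r}\xi^r$. It is zero unless $f+r\ge k/2$.*

**Proof:** Let $Q\subseteq I$ consist of the edges in components with at least two edges. Then $|Q|\le2\chi$. A moved node outside $Q$ is alone in its component, and that component is not isolated in the auxiliary graph. So $\sigma$ moves at most $2r$ nodes outside $Q$.

Every node of $Q$ has a child with a repeated value. A tree without repeated values must therefore contain one of these $2r$ nodes. With Lemma 7(iii), this gives $k\le2f+2r$.

We now count the candidates. Put $u=2\chi+2r$. The case $u=0$ is immediate, so assume $u>0$. The moved nodes outside $Q$ lie in a subset of $I\setminus Q$ of size $\min(2r,|I\setminus Q|)$. As $2r\le m$, there are at most $m^{2r}/(2r)!$ such subsets. Once one is chosen, $\sigma$ acts on at most $u$ given points.

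Write $|\sigma|$ for the number of points minus the number of cycles. The nodes belonging to each connected part of the auxiliary graph form a nonempty $\sigma$-invariant set. There are $|I|-\chi-r$ such parts, so $|\sigma|\le\chi+r$. The identity
$$\sum_{\sigma\in S_u}x^{|\sigma|}=\prod_{i<u}(1+ix),$$
evaluated at $x=1/u$, shows that at most $2^uu^{\chi+r}$ permutations qualify.

Fix a candidate. After cancelling its fixed points in condition 1, each moved $v$ must have $a_{\sigma(v)}+b_v$ among the at most $u$ values of the moved nodes. By $(\ast)$, this sum is a constant plus a difference of two shifts. Along the $r$ edges of a spanning forest, these differences are independent and uniform. So the candidate is admissible with probability at most $(u/d)^r$.

The expected number is therefore at most
$$\xi^r\,2^u\,\frac{u^{2r}}{(2r)!}\,u^\chi\le\xi^r\,\chi!\,(2e^2)^u\le\chi!\,219^{\chi+r}\xi^r.\qquad\square$$

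The two lemmas fit together: the factorial $\chi!\,\kappa_0!\le f!$ in the counts cancels the factor $1/f!$ in the probability of $f$ coincidences.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathbf x,\mathbf y$ be finite real combinations of expressions with at most $n$ symbols each. For even $k\ge2$ and $d\ge(Ckn)^2$, the map $\Upsilon$ of Definition 4 satisfies*
$$\Bigl(\mathbb E\,\bigl|\operatorname{Re}\langle\Upsilon\mathbf x,\Upsilon\mathbf y\rangle-\langle\mathbf x,\mathbf y\rangle\bigr|^k\Bigr)^{1/k}\le\frac{Ckn}{\sqrt d}\,\|\mathbf x\|\,\|\mathbf y\| .$$

**Proof:** Each forest in Lemma 5 has $m\le2kn$ nodes. Put $C_0=162\cdot219$ and $C=1100$, so that $2C_0\xi\le1/2$. Lemmas 6–8, with the factor $2$ for returning to permutations, give
$$\mathbb EX_F\le2\sum_{j+r\ge k/2}\frac{\xi^j}{j!}\,162^j\,j!\,219^{j+r}\xi^r\le2\sum_{i\ge k/2}(2C_0\xi)^i\le(8C_0\xi)^{k/2}\le\Bigl(\frac{Ckn}{\sqrt d}\Bigr)^k .$$
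Lemma 5 settles the case $\mathbf x=\mathbf y$. In general, normalize both vectors, apply this case to $\mathbf x\pm\mathbf y$, and use polarization. □

### 3.3 Distributed Tree Kernels

Give each label $X$ three symbols $X_0,X_1,X_2$, one for each number of children. Map fragments to expressions by
$$E(X)=X_0,\qquad E(X(\tau))=X_1\odot E(\tau),\qquad E(X(\tau,\tau'))=X_2\odot(E(\tau)\odot E(\tau')).$$
This map is injective and uses one symbol per node. Hence $\Upsilon$ applies to feature vectors.

The vector $\Upsilon\mathbf t$ is computed by the recursion of ZD. For a node $u$ labeled $X$, write $\hat s(u)=\upsilon(X_0)+s(u)$, where
$$s(u)=\begin{cases}0&\text{if $u$ is a leaf,}\\ \sqrt{\lambda_1}\;\upsilon(X_1)\odot\hat s(u_1)&\text{if $u$ has one child,}\\ \sqrt{\lambda_2}\;\upsilon(X_2)\odot(\hat s(u_1)\odot\hat s(u_2))&\text{if $u$ has two children.}\end{cases}$$
By bilinearity, $\Upsilon\mathbf t=\sum_us(u)$. This is a multilinear encoder of real dimension $4d$.

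Let $\mathbf t_j$ be the part of $\mathbf t$ on fragments with $j$ productions. Splitting $s(u)$ by the number of productions gives a *truncated* encoder. It has real dimension $2(L+1)d$ and outputs $\Upsilon\mathbf t_{\le L}$.

**Lemma 9** *Let $\lambda\le\lambda_c$ and $\eta=\max(2\lambda_1,4\lambda_2)$, so that $\eta\le1$, with equality only at $\lambda_c$. For every tree and all $j,L\ge1$,*
$$\|\mathbf t_j\|^2\le\lambda_2^{-1}\eta^j\|\mathbf t\|^2,\qquad\|\mathbf t_{>L}\|^2\le2\lambda_2^{-1}\eta^LL^{-1/2}\|\mathbf t\|^2 .$$

**Proof:** Let $P$ count the ordered pairs of inner nodes of $t$ with equal productions. Then $\|\mathbf t\|^2\ge\lambda_2P$. Also, $\|\mathbf t_j\|^2$ is the sum, over these pairs $(u,v)$, of the weights of their common fragments with $j$ productions.

Grow a random fragment from $u$. Take its production, and expand each newly reached inner node independently with probability $1/2$. A fragment with $j$ productions and $i$ edges is obtained with probability at least $2^{-i}$. Its weight is at most $\eta^j2^{-i}$. This proves the first bound.

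The process is dominated by the same process on the infinite binary tree. There it stops almost surely, and it has $j$ productions with probability $\frac1{j+1}\binom{2j}j4^{-j}\le j^{-3/2}$. It exceeds $L$ productions with probability at most $2/\sqrt L$, which proves the second bound. □

The original operation needs some modification, however small $\lambda$ is. Without phases, the coordinate sum $\Sigma$ satisfies $\Sigma(\mathbf u\odot\mathbf v)=\Sigma(\mathbf u)\Sigma(\mathbf v)$. For real Gaussian symbol vectors, $\Sigma(\upsilon(\alpha))$ is standard normal. Take a tree with $n\ge2$ nodes and one label. With a positive probability independent of $n$ and $d$, all its symbols have coordinate sum above $4/\sqrt\lambda$. Every fragment then contributes positively to $\Sigma(\Upsilon\mathbf t)$, and the whole tree contributes at least $4^n$. So $\|\Upsilon\mathbf t\|^2\ge16^n/d$, whereas $K(t,t)\le n^22^n$.

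## 4. Computational Complexity of Distributed Tree Kernels

We can now state the main result.

**Theorem 2** *Consider trees with at most two children per node, under either weighting. Let $0<\lambda<1$, $0<\varepsilon\le1/2$ and $0<\theta\le1/10$. All constants depend only on $\lambda$.*

*(a) For every $n$,*
$$d_\lambda(n,\varepsilon,\theta)=\begin{cases}O\bigl(\varepsilon^{-2}\log(1/\varepsilon)\log^2(1/\theta)\bigr)&\text{if }\lambda<\lambda_c,\\ O\bigl(\varepsilon^{-8}\log^2(1/\theta)\bigr)&\text{if }\lambda=\lambda_c,\\ O\bigl(n^2\varepsilon^{-2}\log^2(1/\theta)\bigr)&\text{if }\lambda>\lambda_c.\end{cases}$$

*(b) If $\lambda>\lambda_c$, there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and large $n$,*
$$d_\lambda(n,\varepsilon,\theta)\ge c\,\max\Bigl\{\log n,\ \min\Bigl\{\frac1\theta,\frac n{\log^2n}\Bigr\}\Bigr\}.$$

*(c) If $\lambda>\lambda_c$ and $n$ is large, there is a set of at most $n^2$ trees, each with at most $n$ nodes, such that every multilinear encoder that is $\varepsilon_0$-accurate on all its pairs has dimension at least $cn/\log^2n$.*

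**Proof:** (a) Let $k$ be the least even integer above $\log(1/\theta)$. By Markov's inequality, a random variable exceeds $e$ times its $L^k$ norm with probability at most $\theta$. Applying Theorem 1 to $\mathbf t,\mathbf t'$ gives the third bound.

For the other two, use the truncated encoder. Truncation changes the kernel by at most $\|\mathbf t_{>L}\|\|\mathbf t'_{>L}\|$. By Lemma 9, this is at most $\frac\varepsilon2\|\mathbf t\|\|\mathbf t'\|$ for some $L=O(\log(1/\varepsilon))$ if $\lambda<\lambda_c$, and for some $L=O(\varepsilon^{-2})$ if $\lambda=\lambda_c$.

A fragment with $j$ productions has at most $3j$ nodes. At $\lambda_c$, Theorem 1 allows $d=O(k^2L^2/\varepsilon^2)$, and the state has dimension $O(Ld)$. Below $\lambda_c$, apply Theorem 1 to each pair $\mathbf t_i,\mathbf t'_j$. Provided $d\ge(3CkL)^2$, the $L^k$ norm of the total error is at most
$$\frac{3Ck}{\sqrt d}\sum_{i,j\le L}ij\,\|\mathbf t_i\|\|\mathbf t'_j\|=O\Bigl(\frac k{\sqrt d}\Bigr)\|\mathbf t\|\|\mathbf t'\| .$$
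So $d=O(k^2/\varepsilon^2)$ suffices, and the state again has dimension $O(Ld)$.

(c) Choose a prime $N=\Theta(n/\log^2n)$ such that the trees of Lemma 2 have at most $n$ nodes. Every frequency is good, and Lemma 3 applies.

(b) Lemma 4 with the same $N$ gives the logarithmic bound. This bound covers the case in which $1/\theta$ is below a constant. Otherwise, choose a prime $N\le1/(4\theta)$ of order $\min\{1/\theta,n/\log^2n\}$ such that the trees have at most $n$ nodes. Each frequency is good with probability at least $1-2N\theta\ge1/2$. Some outcome thus has at least $(N-1)/4$ good frequencies in the range of Lemma 3. □

Table 1 compares the regimes.

| Embedding | Dimension |
|---|---|
| Direct random projection, any $\lambda$ | $O(\log n)$ |
| Multilinear recursion, $\lambda\le\lambda_c$ | $O(\log^2n)$ |
| Multilinear recursion, $\lambda_c<\lambda<1$ | between $\Omega(n/\log^2n)$ and $O(n^2\log^2n)$ |

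Table 1: Dimension for a small constant error and failure probability $\theta=1/n$.

Up to the critical decay, and with the parameters of Table 1, a tree is encoded in nearly linear time. Above it, an implementation that writes a dense state at every node takes $\Omega(n^2/\log^2n)$ operations on a tree of $n$ nodes. This is nearly the cost of one exact kernel evaluation. The saving that linear machines offer in the number of training examples remains.

## 5. Discussion and Conclusions

The dependence of distributed trees on a small decay factor is shared by all multilinear recursions. With the per-edge weights stated by ZD, their range $\lambda\le0.4$ lies below the critical value. With the per-production weights that their recursion computes, the part $1/4<\lambda\le0.4$ admits no size-independent guarantee at small error. These are worst-case statements, and the hard trees do not resemble natural parse trees.

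Two families of earlier results are close to ours. A *first family* concerns tensor sketches. Convolution was used for binding by Plate (1995) and for polynomial kernels by Pham and Pagh (2013). Ahle et al. (2020) reach dimension $O(n/\varepsilon^2)$ for tensors of order $n$, with an independent sketch at each node of one fixed tree. Recent tensor-train analyses also use independent cores (Cazeaux et al., 2026; Camaño et al., 2026). Song et al. (2021) reuse a sketch, for inputs that are tensor powers. Wang et al. (2015) share a hash function between the modes of a symmetric tensor, and the idea of using complex phases to make such sharing safe appears in their work. Theorem 1 covers one shared operation, repeated symbols and sums over all tree shapes together.

A *second family* concerns the capacity of linear and compositional memories. Clarkson et al. (2023) analyze particular vector symbolic architectures, and Lo (2026) studies depth limits of role–filler codes. François et al. (2025) show that a linear recurrence needs dimension proportional to a delay in order to copy its input. Kernel approximation asks for much less than copying, since a logarithmic output dimension suffices (Johnson & Lindenstrauss, 1984). Factorization (2) is the classical rank principle for weighted tree automata (Bozapalidis & Louscou-Bozapalidou, 1983). The last step of Lemma 3 is the standard dimension argument for orthogonal functions (Barron, 1993; see Hsu, 2025). Our contribution is to realize such functions as values of a fixed tree kernel. We know of no earlier lower bound for this kernel that grows with the tree size and covers all multilinear encoders.

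Several questions remain. We have not closed the gap between $n/\log^2n$ and $n^2$. At constant failure probability our lower bound is only logarithmic, and we have not optimized the power of $\varepsilon$ at $\lambda_c$. The construction needs attenuating chains, so it excludes $\lambda=1$. Finally, (2) can fail for encoders that are nonlinear or that are told the depth of each node. Our lower bounds do not apply to them.

## References

Ahle, T. D., Kapralov, M., Knudsen, J. B. T., Pagh, R., Velingker, A., Woodruff, D. P., & Zandieh, A. (2020). Oblivious sketching of high-degree polynomial kernels. In *SODA*.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, *39*(3).

Bozapalidis, S., & Louscou-Bozapalidou, O. (1983). The rank of a formal tree power series. *Theoretical Computer Science*, *27*.

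Camaño, C., Epperly, E. N., Meyer, R. A., & Tropp, J. A. (2026). Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350.

Cazeaux, P., Dupuy, M.-S., & Figueroa Justiniano, R. (2026). Linear-scaling tensor train sketching. arXiv:2603.11009.

Clarkson, K. L., Ubaru, S., & Yang, E. (2023). Capacity analysis of vector symbolic architectures. arXiv:2301.10352.

Collins, M., & Duffy, N. (2001). Convolution kernels for natural language. In *NIPS*.

François, A., Orvieto, A., & Bach, F. (2025). An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.

Hsu, D. (2025). Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.

Johnson, W., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*.

Lo, K. I. (2026). The limits of binding in dual encoders. arXiv:2608.15971.

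Pham, N., & Pagh, R. (2013). Fast and scalable polynomial kernels via explicit feature maps. In *KDD*.

Pighin, D., & Moschitti, A. (2010). On reverse feature engineering of syntactic tree kernels. In *CoNLL*.

Plate, T. A. (1995). Holographic reduced representations. *IEEE Transactions on Neural Networks*, *6*(3).

Rieck, K., Krueger, T., Brefeld, U., & Müller, K.-R. (2010). Approximate tree kernels. *Journal of Machine Learning Research*, *11*.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*.

Song, Z., Woodruff, D. P., Yu, Z., & Zhang, L. (2021). Fast sketching of polynomial kernels of polynomial degree. In *ICML*.

Wang, Y., Tung, H.-Y., Smola, A., & Anandkumar, A. (2015). Fast and guaranteed tensor decomposition via sketching. In *NIPS*.

Williams, C. K. I., & Seeger, M. (2000). Using the Nyström method to speed up kernel machines. In *NIPS*.

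Zanzotto, F. M., & Dell'Arciprete, L. (2012). Distributed tree kernels. In *ICML*.

Zanzotto, F. M., & Dell'Arciprete, L. (n.d.). Distributed convolution kernels on countable sets. Manuscript.
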